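# STRONG STATIONARITY FOR OPTIMAL CONTROL OF STATIC PLASTICITY WITHOUT HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control by volume loads of static perfect plasticity with the von Mises yield condition, in two and three dimensions. No safe-load condition is imposed, so collapse loads, non-unique displacements and measure-valued plastic strains are admitted. Without control constraints, every local minimizer satisfies a system of strongly stationary type. With convex constraints, one of its two sign conditions can be prescribed at each point of the active set. In the plastic zone, the full adjoint material law is obtained on the open set where the optimal stress is locally of class $H^1$. This set is the whole body if the load is transmitted through an elastic support by an $H^1$ control.

For the planar tracking problem with $L^2$ loads we find a further necessary condition: the adjoint stress is hydrostatic in every smooth plastic zone. Consequently, for almost every smooth target (in the sense of polynomial perturbations), the optimal plastic strain is carried by the singular support of the displacement.

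## 1 Introduction

This paper derives necessary optimality conditions for the control of a perfectly plastic body. The state equation is the Hencky model in its stress-based form. Given a volume load $f$, one seeks a stress $\sigma\in\mathcal K$ and a displacement $u$ such that

$$
(\mathbb A\sigma,\tau-\sigma)+(u,\operatorname{div}(\tau-\sigma))\ge0\quad\text{for all }\tau\in\mathcal K,\qquad -\operatorname{div}\sigma=f. \tag{1.1}
$$

Here $\mathbb A$ is the compliance tensor, and $\mathcal K$ is the set of stresses which obey the von Mises condition $|\sigma^D|\le1$.

Herzog, Meyer and Wachsmuth [2012] proved C-stationarity for the corresponding model with linear kinematic hardening. Their bounds for the displacement and the adjoint displacement come from testing with pairs $(\tau,-\tau)$ of a stress and a back stress. Without hardening there are no such pairs, and three obstacles arise.

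- Problem (1.1) has no solution beyond the limit load, and $u$ need not be unique. Hence there is no load-to-state map.
- The plastic multiplier $\lambda$ is a measure. Its product with the adjoint stress, which represents the curvature of the yield surface, has no immediate meaning.
- There is no $H^1$ bound for the adjoint displacement, and no $L^2$ bound for the multiplier $\theta$ of the yield condition.

We do not regularize the control problem. Instead we proceed as follows.

1. All solutions of (1.1), including those at collapse, are parametrized by $z=f+\rho u$ with $\rho>0$.
2. Difference quotients of the stress are estimated in a Hilbert space weighted by $\lambda$. The minimax theorem then gives one multiplier for each measurable subset of the active set.
3. These subsets are made to oscillate, and compensated compactness merges the multipliers into a strongly stationary one.

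Let us compare with earlier work. With hardening, Herzog et al. [2013] obtained B-stationarity, and strong stationarity for a modified problem with additional controls. Wachsmuth [2016] obtained weak stationarity in the quasistatic case. For quasistatic perfect plasticity, Meyer and Walther [2020a,b] studied existence and approximation of optimal Dirichlet data. They point out that load controls are obstructed by the safe-load condition. Bermúdez and Saguez [1987] treated the scalar torsion problem. We are not aware of earlier optimality conditions for the unregularized tensorial model without hardening.

Several tools are borrowed. The parametrization is due to Minty [1962], and treating an ill-posed state equation as a constraint follows J.-L. Lions [1985]. Strong stationarity for dense controls goes back to Mignot [1976]. Our treatment of difference quotients is close to Christof and Wachsmuth [2020]. Multipliers indexed by subsets of the active set appear in Harder and Wachsmuth [2021].

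Section 2 analyzes (1.1). Section 3 contains the optimality system, and the main result is Theorem 3.2. Section 4 treats plastic zones of planar optimal states. Existence of optimal loads is proved in Appendix A.

### 1.1. Presentation of the Optimal Control Problem

Formally, (1.1) reads

$$
\varepsilon(u)=\mathbb A\sigma+\lambda\sigma^D,\qquad 0\le\lambda\perp|\sigma^D|\le1,\qquad-\operatorname{div}\sigma=f .
$$

The body is clamped on $\Gamma_D$ and traction-free on the rest of the boundary. Our first problem is the tracking problem of Herzog et al. [2012], without hardening and without boundary loads:

$$
\text{Minimize}\quad\tfrac12\|u-u_d\|^2+\tfrac\nu2\|f\|^2\quad\text{over all }(\sigma,u,f)\text{ which satisfy (1.1).}\tag{$\mathbf P_0$}
$$

In the second problem, a tool with displacement $z/\rho$ acts on the body through springs of stiffness $\rho$:

$$
\text{Minimize}\quad\tfrac12\|u-u_d\|^2+\tfrac\nu2\|z\|_{H^1}^2\quad\text{subject to (1.1) with }f=z-\rho u.\tag{$\mathbf P_1$}
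$$

This state equation also describes the first implicit time step of dynamic perfect plasticity. Both problems are instances of

$$
\text{Minimize}\quad J(\sigma,u,z)\quad\text{subject to }z\in U_{\rm ad}\text{ and (1.1) with }f=z-\rho u.\tag{$\mathbf P$}
$$

For $(\mathbf P_0)$ one takes $U_{\rm ad}=L^2$ and $J=\frac12\|u-u_d\|^2+\frac\nu2\|z-\rho u\|^2$. There $\rho$ is only a parameter of the proof.

### 1.2. Notation and Assumptions

*Function spaces.* We write $\mathbb S$ for the symmetric $d\times d$ matrices and $\tau^D$ for the deviatoric part of $\tau$. The $L^2(\Omega)$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. We set

$$
H=L^2(\Omega;\mathbb R^d),\qquad V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\},
$$
$$
\Sigma=\{\tau\in L^2(\Omega;\mathbb S):\operatorname{div}\tau\in H,\ (\tau,\varepsilon(v))+(\operatorname{div}\tau,v)=0\ \ \forall v\in V\},
$$
$$
\mathcal K=\{\tau\in\Sigma:|\tau^D|\le1\text{ a.e.}\}.
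$$

The space $\Sigma$ is a Hilbert space with the product

$$
(\sigma,\tau)_\Sigma=(\mathbb A\sigma,\tau)+\rho^{-1}(\operatorname{div}\sigma,\operatorname{div}\tau).
$$

It is stable under multiplication by Lipschitz functions. It contains all compactly supported $L^2$ fields with divergence in $H$.

The space $BD(\Omega)$ consists of the integrable $u$ for which $\varepsilon(u)$ is a finite measure. This measure vanishes on $\mathcal H^{d-1}$-null sets [Ambrosio et al., 1997]. An $H^1$ function has Lebesgue points outside an $\mathcal H^{d-1}$-null set [Evans and Gariepy, 1992], and we always use its precise representative. The abbreviation "a.e." refers to Lebesgue measure unless another measure is named.

*Assumptions.*

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is closed and may be empty.
2. $\mathbb A=\mathbb C^{-1}$ is constant, symmetric and positive definite on $\mathbb S$. Moreover, $\rho,\nu>0$ and $u_d\in H$.
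3. $U$ is a Banach space continuously embedded in $H$, and $U_{\rm ad}\subset U$ is convex.
4. $J:L^2(\Omega;\mathbb S)\times H\times U\to\mathbb R$ is Fréchet differentiable.

## 2 Analysis of the Lower-Level Problem

**Lemma 2.1.** *For each $z\in H$, problem (1.1) with $f=z-\rho u$ has exactly one solution $(\sigma,u)\in\mathcal K\times H$. It depends Lipschitz continuously on $z$ in $\Sigma\times H$.*

*Proof.* Inserting $\rho u=z+\operatorname{div}\sigma$ turns (1.1) into

$$
(\sigma,\tau-\sigma)_\Sigma+\rho^{-1}(z,\operatorname{div}(\tau-\sigma))\ge0\quad\text{for all }\tau\in\mathcal K. \tag{2.1}
$$

This is a projection onto a nonempty closed convex subset of $\Sigma$. □

Thus $z\mapsto(u,f)$ is a homeomorphism from $H$ onto the feasible set of $(\mathbf P_0)$ in $H\times H$. Local optimality for $(\mathbf P_0)$ is understood in this topology. For the rest of this section we fix $z$ and its state $(\sigma,u)$.

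### 2.1. The Plastic Multiplier

Define

$$
P(\tau)=-(\mathbb A\sigma,\tau)-(u,\operatorname{div}\tau),\qquad\tau\in\Sigma .
$$

Testing (1.1) with $\sigma+\chi(\tau-\sigma)$ gives

$$
P(\chi(\tau-\sigma))\le0\quad\text{for all }\tau\in\mathcal K\text{ and all Lipschitz }\chi\text{ with }0\le\chi\le1. \tag{2.2}
$$

In particular, $P(\tau)\le P(\sigma)$ for all test functions $\tau$ with $|\tau^D|\le1$. Hence $p=\varepsilon(u)-\mathbb A\sigma$ is a finite trace-free measure on $\Omega$, and $u\in BD(\Omega)$. We write

$$
p=n\,\lambda,\qquad\lambda=|p|,\qquad |n|=1,\qquad\lambda(\Omega)\le P(\sigma). \tag{2.3}
$$

The measure $\lambda$ is the *plastic multiplier*, and $\lambda^a$ denotes the density of its absolutely continuous part.

Let $\Sigma_\lambda$ be the closure in $\Sigma\times L^2(\lambda;\mathbb S)$ of the set

$$
\{(\xi,\xi^D):\xi\in\Sigma\cap C(\Omega;\mathbb S),\ \xi^D\in L^2(\lambda;\mathbb S)\}.
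$$

An element $(\xi,\hat\xi)$ of $\Sigma_\lambda$ is denoted by $\xi$, and we put

$$
(\xi,\tau)_\lambda=(\xi,\tau)_\Sigma+\int_\Omega\hat\xi:\hat\tau\,d\lambda .
$$

The component $\hat\xi$ assigns values to $\xi^D$ on the singular part of $\lambda$. The next lemma is a variant of the stress–strain duality of Kohn and Temam [1983]; see also Dal Maso et al. [2006].

**Lemma 2.2.**

(a) *For $\xi\in\Sigma_\lambda$ we have $\hat\xi=\xi^D$ a.e. on $\{\lambda^a>0\}$. Moreover, $P(\chi\xi)=\int\chi\,n:\hat\xi\,d\lambda$ for all $\chi\in C_c^1(\Omega)$.*

(b) *For each $\tau\in\mathcal K$ there is $\hat\tau$ with $|\hat\tau|\le1$ and $(\tau,\hat\tau)\in\Sigma_\lambda$. For $\tau=\sigma$, the only such function is $n$.*

(c) *For $(\tau,\hat\tau)$ as in (b),*

$$
P(\sigma-\tau)\ \ge\ \int_\Omega(1-n:\hat\tau)\,d\lambda\ \ge\ \frac12\int_\Omega|\hat\tau-n|^2\,d\lambda .
$$

*Proof.* (a) The first claim follows by passing to a subsequence of the approximating fields which converges a.e. and $\lambda$-a.e. For continuous $\xi$, the second follows by mollifying $\chi\xi$. It extends to $\Sigma_\lambda$ by continuity.

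(b) Let $\{\chi_i\}$ be a locally finite smooth partition of unity on $\Omega$. Set $\tau_j=\sum_i\varrho_{ij}*(\chi_i\tau)$, where the mollifiers $\varrho_{ij}$ are so narrow that the sum is locally finite and

$$
\|\varrho_{ij}*(\chi_i\tau)-\chi_i\tau\|_\Sigma+\|\varrho_{ij}*\chi_i-\chi_i\|_{L^\infty}\le2^{-i}/j .
$$

Then $\tau_j\in\Sigma\cap C^\infty(\Omega;\mathbb S)$, $\tau_j\to\tau$ in $\Sigma$, and $|\tau_j^D|\le1+1/j$. Any weak cluster point of $\tau_j^D$ in $L^2(\lambda;\mathbb S)$ serves as $\hat\tau$.

Now let $\hat\sigma$ be such a function for $\sigma$. By (2.2) and (a),

$$
\int\chi\,n:\psi\,d\lambda\le\int\chi\,n:\hat\sigma\,d\lambda
$$

for all test functions $\psi$ with $|\psi|\le1$ and all $\chi\in C^1_c(\Omega;[0,1])$. Hence $n:\hat\sigma\ge1$, which forces $\hat\sigma=n$.

(c) By (2.2) with $1-\chi$ in place of $\chi$, and by (a),

$$
P(\sigma-\tau)\ge P(\chi(\sigma-\tau))=\int\chi\,(1-n:\hat\tau)\,d\lambda .
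$$

Let $\chi\uparrow1$. The second inequality follows from $|\hat\tau|\le|n|=1$. □

In particular, $\sigma^D=n$ a.e. on $\{\lambda^a>0\}$.

### 2.2. Regularity

The following proof adapts the interior estimate of Bensoussan and Frehse [1993].

**Proposition 2.3.** *If $z\in H\cap H^1_{\rm loc}(\Omega;\mathbb R^d)$, then $\sigma,u\in H^1_{\rm loc}$ and $\lambda\in L^2_{\rm loc}(\Omega)$.*

*Proof.* Step (1): Approximation. Consider the model with hardening modulus $1/k$:

$$
\varepsilon(u_k)=\mathbb A\sigma_k+\lambda_k\sigma_k^D,\qquad\lambda_k=k\,(1-1/|\sigma_k^D|)^+,\qquad-\operatorname{div}\sigma_k=f_k:=z-\rho u_k,
$$

with $u_k\in V$ and $\sigma_k\in\Sigma$. Here $\sigma_k$ is a Lipschitz and strongly monotone function of $\varepsilon(u_k)$. Hence there is a unique solution, and difference quotients with Korn's inequality give $u_k\in H^2_{\rm loc}$.

Testing with $u_k$ bounds $\|\sigma_k\|_\Sigma$, $\|u_k\|$ and $\int\lambda_k|\sigma_k^D|^2$. In particular, $(|\sigma_k^D|-1)^+\to0$ in $L^2$. The field $\sigma_k$ satisfies the inequality (2.1), because $\lambda_k\sigma_k^D:(\tau-\sigma_k)\le0$ for $\tau\in\mathcal K$. By weak lower semicontinuity, $(\sigma_k,u_k)\rightharpoonup(\sigma,u)$.

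Step (2): A uniform estimate. We drop the index $k$ and sum over repeated indices. For $\chi\in C_c^\infty(\Omega;[0,1])$ put $\psi=\chi^4$ and

$$
E=\int\psi\,\big(|\nabla\sigma|^2+\lambda|\nabla\sigma^D|^2+|\nabla u|^2\big).
$$

Test $-\operatorname{div}\partial_l\sigma=\partial_lf$ with $\psi\,\partial_lu$. Since $\partial_l(\lambda\sigma^D):\partial_l\sigma\ge\lambda|\nabla\sigma^D|^2$ and $\partial_lu_i=2\varepsilon_{il}(u)-\partial_iu_l$, we get

$$
cE\le\int\psi\,\nabla z:\nabla u-2\int\partial_l\sigma_{ij}\,\varepsilon_{il}(u)\,\partial_j\psi+\int\partial_l\sigma_{ij}\,\partial_iu_l\,\partial_j\psi .
$$

The first integral is at most $CE^{1/2}$.

The equilibrium equation expresses the pressure gradient through $f$ and $\nabla\sigma^D$, so $|\nabla\sigma|\le C(|\nabla\sigma^D|+|f|)$. Also $\lambda|\sigma^D|\le|\nabla u|+C|\sigma|$. The second integral is therefore bounded by

$$
C\int\chi^3\big(|\nabla\sigma||\sigma|+\lambda|\sigma^D||\nabla\sigma^D|+(|\nabla u|+|\sigma|)|f|\big)\le C(E^{1/2}+1).
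$$

Using $\partial_i\partial_l\sigma_{ij}=-\partial_lf_j$, the third integral equals

$$
\int u_l\,\big(\partial_lf_j\,\partial_j\psi-\partial_l\sigma_{ij}\,\partial_i\partial_j\psi\big).
$$

This is at most $C(E^{1/2}+1)$, because $|\nabla\psi|+|\nabla^2\psi|\le C\chi^2$.

Hence $E\le C$ uniformly in $k$. The limit satisfies $\sigma,u\in H^1_{\rm loc}$, and thus $p\in L^2_{\rm loc}$. □

### 2.3. Difference Quotients of the Stress

We use the following notation.

- $\omega=1-|\sigma^D|^2$, and $\mathcal A=\{\omega=0\}$ is the active set.
- $\Omega_0$ is the largest open subset of $\Omega$ on which $\sigma\in H^1_{\rm loc}$. By linear elliptic regularity, it contains $\Omega\setminus\operatorname{supp}\lambda$.
- $X$ is the algebra of functions in $H^1\cap L^\infty$ with compact support in $\Omega_0$, and $X_{\mathbb S}$ is its $\mathbb S$-valued version.
- $X_+=\{\varphi\in X:\varphi\ge0,\ \varphi=0\ \lambda\text{-a.e.}\}$.
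- $\Pi\psi=\psi-(\sigma^D:\psi)\,\sigma^D$.

Mollifications of an $H^1$ function converge $\lambda$-a.e. Hence $X_{\mathbb S}\subset\Sigma_\lambda$, with $\hat\psi=\psi^D$. Mollifying $\chi\sigma$ for $\chi\in C_c^1(\Omega_0)$ and using Lemma 2.2 shows $\sigma^D=n$ $\lambda$-a.e. in $\Omega_0$.

Next, consider the linear space

$$
\mathcal T_0=\{\tau\in\Sigma:\sigma\pm s\tau\in\mathcal K\text{ for some }s>0\}.
$$

It contains all hydrostatic fields in $\Sigma$. For $\tau\in\mathcal T_0$ we have

$$
P(\tau)=0,\qquad|\sigma^D:\tau|+|\tau^D|^2\le C\omega . \tag{2.4}
$$

Lemma 2.2 (c), applied to $\sigma+s\tau$, gives $(\tau,0)\in\Sigma_\lambda$. We regard $\mathcal T_0$ as a subspace of $\Sigma_\lambda$ in this way. Finally, define the convex cones

$$
\mathcal T=\mathcal T_0+\{\Pi\psi-\varphi\sigma^D:\psi\in X_{\mathbb S},\ \varphi\in X_+\},
$$
$$
\mathcal C=\{\xi\in\Sigma_\lambda:n:\hat\xi=0\ \lambda\text{-a.e.},\ \ \sigma^D:\xi\le0\text{ a.e. on }\mathcal A\}.
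$$

Then $\mathcal T\subset\mathcal C$, and $P=0$ on $\mathcal T$.

**Lemma 2.4.** *For each $\tau\in\mathcal T$ and small $t>0$ there is $\sigma_t\in\mathcal K$ with*

$$
\|\sigma_t-\sigma-t\tau\|_\Sigma=O(t^2),\qquad P(\sigma-\sigma_t)=\frac{t^2}2\int|\hat\tau|^2d\lambda+o(t^2).
$$

*Proof.* Write $\tau=\tau_0+\tau_1$ with $\tau_0\in\mathcal T_0$ and $\tau_1=\Pi\psi-\varphi\sigma^D$. Put $\gamma=|\tau_1^D|^2\in X$ and

$$
y_t=\sigma+t\tau-\tfrac{t^2}2\gamma\sigma^D,\qquad\sigma_t=(1-t^{5/2})\,y_t .
$$

By (2.4) and the form of $\tau_1$, we have $\sigma^D:\tau\le C\omega$ and $|\tau^D|^2\le\gamma+C\sqrt\omega$. Therefore, for small $t$,

$$
|y_t^D|^2\le(1-\omega)(1-t^2\gamma)+Ct\omega+t^2(\gamma+C\sqrt\omega)+Ct^3\le1-\tfrac\omega2+Ct^2\sqrt\omega+Ct^3\le1+C't^3 .
$$

Thus $\sigma_t\in\mathcal K$. The expansion of $P$ follows from $P(\tau)=0$ and $P(\gamma\sigma^D)=\int\gamma\,d\lambda=\int|\hat\tau|^2d\lambda$. □

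For $h\in H$, set $\ell_h(\xi)=-\rho^{-1}(h,\operatorname{div}\xi)$.

**Proposition 2.5.** *Let $\tilde\sigma_t$ be the stress associated with $z+th$, lifted to $\Sigma_\lambda$ as in Lemma 2.2 (b). Then $\xi_t=(\tilde\sigma_t-\sigma)/t$ is bounded in $\Sigma_\lambda$ as $t\downarrow0$. Every weak cluster point $\xi$ belongs to $\mathcal C$ and satisfies*

$$
\tfrac12\|\xi-\tau\|_\lambda^2\le\ell_h(\xi-\tau)-(\tau,\xi-\tau)_\lambda\quad\text{for all }\tau\in\mathcal T. \tag{2.21}
$$

*Proof.* By Lemma 2.1, $\xi_t$ is bounded in $\Sigma$. Test the inequality (2.1) for $\tilde\sigma_t$ with the field $\sigma_t$ of Lemma 2.4. This gives

$$
t\,(\xi_t,\tilde\sigma_t-\sigma_t)_\Sigma+P(\sigma-\tilde\sigma_t)\le P(\sigma-\sigma_t)+t\,\ell_h(\tilde\sigma_t-\sigma_t).
$$

Divide by $t^2$ and use Lemmas 2.2 (c) and 2.4:

$$
(\xi_t,\xi_t-\tau)_\Sigma-\frac1t\int n:\hat\xi_t\,d\lambda\le\frac12\int|\hat\tau|^2d\lambda+\ell_h(\xi_t-\tau)+o(1).
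$$

Here $-t^{-1}n:\hat\xi_t\ge\frac12|\hat\xi_t|^2$ pointwise. The choice $\tau=0$ shows that $\xi_t$ is bounded in $\Sigma_\lambda$ and that $n:\hat\xi_t\to0$ in $L^1(\lambda)$. Moreover, $\sigma^D:\xi_t\le0$ on $\mathcal A$. Hence $\xi\in\mathcal C$.

For general $\tau$, weak lower semicontinuity yields

$$
(\xi,\xi-\tau)_\Sigma+\frac12\int\big(|\hat\xi|^2-|\hat\tau|^2\big)\,d\lambda\le\ell_h(\xi-\tau).
$$

The left-hand side is at least $\frac12\|\xi-\tau\|_\lambda^2+(\tau,\xi-\tau)_\lambda$. □

## 3 Optimality Conditions for the Upper-Level Problem

Let $z$ be a local minimizer of $(\mathbf P)$ with state $(\sigma,u)$. We keep the notation of Section 2 and evaluate the derivatives of $J$ at $(\sigma,u,z)$. For an adjoint stress $\zeta\in\Sigma_\lambda$ and an adjoint displacement $w\in H$, put

$$
\Theta(\tau)=-(w,\operatorname{div}\tau)-(\mathbb A\zeta+J_\sigma,\tau)-\int_\Omega\hat\zeta:\hat\tau\,d\lambda,\qquad\tau\in\Sigma_\lambda .
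$$

This is the weak form of $\varepsilon(w)-\mathbb A\zeta-\lambda\hat\zeta-J_\sigma$. We further set

$$
\mu=\sigma^D:\zeta,\qquad\langle\theta,\varphi\rangle=\Theta(\varphi\sigma^D)\quad\text{for }\varphi\in X.
$$

The optimality system consists of the adjoint equations

$$
-\operatorname{div}\zeta+\rho w=J_u, \tag{3.1a}
$$
$$
\Theta(\tau)=0\quad\text{for all }\tau\in\mathcal T_0, \tag{3.1b}
$$
$$
\Theta(\tau)=\langle\theta,\sigma^D:\tau\rangle\quad\text{for all }\tau\in X_{\mathbb S}, \tag{3.1c}
$$

the gradient inequality

$$
J_z(\tilde z-z)+(w,\tilde z-z)\ge0\quad\text{for all }\tilde z\in U_{\rm ad}, \tag{3.2}
$$

the slackness conditions

$$
n:\hat\zeta=0\quad\lambda\text{-a.e.},\qquad\langle\theta,\omega\varphi\rangle=0\quad\text{for all }\varphi\in X, \tag{3.3}
$$

and the sign conditions

$$
\mu\ge0\quad\text{a.e. on }\mathcal A,\qquad\langle\theta,\varphi\rangle\ge0\quad\text{for all }\varphi\in X_+. \tag{3.4}
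$$

We call (3.1)–(3.4) the system of *strong stationarity*. Both (3.1c) and the second condition in (3.3) follow from

$$
\Theta(\Pi\psi)=0\quad\text{for all }\psi\in X_{\mathbb S}. \tag{3.5}
$$

Indeed, $\tau=\Pi\tau+(\sigma^D:\tau)\sigma^D$ and $\Pi(\varphi\sigma^D)=\omega\varphi\sigma^D$. Conversely, (3.1c) is a restatement of (3.5).

### 3.1. Multipliers under Control Constraints

**Theorem 3.1.** *Let $z$ be a local minimizer of $(\mathbf P)$, and let $\beta\subset\mathcal A$ be measurable. Then there is $(\zeta,w)\in\Sigma_\lambda\times H$ which satisfies (3.1)–(3.3) and*

$$
\mu\ge0\ \text{ a.e. on }\beta,\qquad\langle\theta,\varphi\rangle\ge0\ \text{ for all }\varphi\in X_+\text{ which vanish a.e. on }\beta. \tag{3.6}
$$

*The norm of $(\zeta,w)$ is bounded independently of $\beta$.*

*Proof.* Step (1): A primal condition. Define

$$
c(h)=J_zh+\rho^{-1}(J_u,h),\qquad g(\xi)=(J_\sigma,\xi)+\rho^{-1}(J_u,\operatorname{div}\xi).
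$$

Let $h\in\mathbb R_+(U_{\rm ad}-z)$, and let $\xi$ be a cluster point from Proposition 2.5. The difference quotients of the displacement are $(h+\operatorname{div}\xi_t)/\rho$. Local optimality therefore gives

$$
c(h)+g(\xi)\ge0 . \tag{3.7}
$$

Step (2): An exact penalty inequality. Let $\mathcal T_\beta$ be the cone of those $\tau\in\mathcal T$ with $\sigma^D:\tau=0$ a.e. on $\beta$. Let $\mathcal N_\beta$ be the cone of functionals

$$
N(y)=\int_\beta\eta\,\sigma^D:y\,dx+\int_\Omega\eta'\,n:\hat y\,d\lambda,\qquad0\le\eta\in L^2(\beta),\quad\eta'\in L^2(\lambda).
$$

For $\tau\in\mathcal T_\beta$ and $N\in\mathcal N_\beta$ we have $N(\tau)=0$ and $N(\xi)\le0$. Set

$$
r=\ell_h-(\tau,\cdot)_\lambda-N\in\Sigma_\lambda^* .
$$

Proposition 2.5 gives $\frac12\|\xi-\tau\|_\lambda^2\le r(\xi-\tau)$, so $\|\xi-\tau\|_\lambda\le2\|r\|_*$. With $R=2\|g\|_*$, (3.7) implies

$$
\max_{\|\zeta\|_\lambda\le R}\ \big[c(h)+g(\tau)-r(\zeta)\big]\ge0
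$$

for all $(h,\tau,N)$ in the convex cone $\mathbb R_+(U_{\rm ad}-z)\times\mathcal T_\beta\times\mathcal N_\beta$.

Step (3): The multiplier. The bracket is linear in $(h,\tau,N)$. It is affine and weakly continuous in $\zeta$, and the ball is weakly compact. By the minimax theorem [Fan, 1953], a single $\zeta$ with $\|\zeta\|_\lambda\le R$ makes the bracket nonnegative on the whole cone. Consequently,

$$
c(h)-\ell_h(\zeta)\ge0,\qquad g(\tau)+(\zeta,\tau)_\lambda\ge0,\qquad N(\zeta)\ge0 .
$$

Define $w$ by (3.1a). The first inequality is then (3.2).

The second inequality says that $\Theta\le0$ on $\mathcal T_\beta$. This cone contains the linear spaces $\mathcal T_0$ and $\Pi X_{\mathbb S}$, which gives (3.1b) and (3.5). It also contains $-\varphi\sigma^D$ for $\varphi$ as in (3.6), which gives the sign of $\theta$.

The third inequality gives $n:\hat\zeta=0$ $\lambda$-a.e. and $\mu\ge0$ a.e. on $\beta$. □

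### 3.2. Strong Stationarity

Equation (3.1a) and the gradient equation need not determine $\zeta$. The multipliers for $\beta=\emptyset$ and $\beta=\mathcal A$ may therefore differ, and a further argument is needed to obtain both signs at once.

**Theorem 3.2.** *Suppose that $U_{\rm ad}=U$ is dense in $H$. Then for every local minimizer of $(\mathbf P)$ there is $(\zeta,w)\in\Sigma_\lambda\times H$ which satisfies the strong stationarity system (3.1)–(3.4).*

*Proof.* By (3.2) and density, $w$ is unique. Fix one solution $\zeta^0$ of (3.1)–(3.3), with associated $\mu^0$ and $\theta^0$.

Step (1): The difference of two multipliers. Let $\zeta$ be another solution and put $y=\zeta-\zeta^0$. Then $\operatorname{div}y=0$ and $n:\hat y=0$. By (3.5),

$$
\Pi\mathbb Ay\,dx+\hat y\,\lambda=0\quad\text{as measures on }\Omega_0 .
$$

We evaluate this identity in three regions of $\Omega_0$.

- On the singular part of $\lambda$, it gives $\hat y=0$.
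- Where $\lambda^a>0$, we have $\hat y=y^D$ and $\Pi y=y$. Multiplication by $y$ gives $\mathbb Ay:y+\lambda^a|y^D|^2=0$, so $y=0$.
- Where $\lambda^a=0$, we get $\mathbb Ay=\kappa\sigma^D$ with $\kappa=\sigma^D:\mathbb Ay$. This implies $\omega\kappa=0$.

In summary, there is $\kappa\in L^2(\Omega_0)$, vanishing outside $\mathcal A$, such that in $\Omega_0$

$$
\operatorname{div}(\kappa\,\mathbb C\sigma^D)=0,\qquad\mu=\mu^0+\kappa\,\sigma^D:\mathbb C\sigma^D,\qquad\langle\theta,\varphi\rangle=\langle\theta^0,\varphi\rangle-\int\kappa\varphi\,dx . \tag{3.8}
$$

Step (2): Oscillating sets. The matrix $\mathbb C\sigma^D$ is nonzero on $\mathcal A$. By Fubini's theorem there is $e\in\mathbb R^d$ with $(\mathbb C\sigma^D)e\ne0$ a.e. on $\mathcal A$.

Choose smooth $1$-periodic functions $g_1,g_2\ge0$ with $g_1+g_2=1$, each with mean $1/2$ and each vanishing on some interval. For $i\in\{1,2\}$ and $j\in\mathbb N$, apply Theorem 3.1 with

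$$
\beta_{ij}=\{x\in\mathcal A:\ x\notin\Omega_0\ \text{ or }\ g_i(j\,e\cdot x)=0\}.
$$

This gives bounded sequences $\zeta_{ij}$ and $\kappa_{ij}$. Along a subsequence, they converge weakly to $\zeta_i$ and $\kappa_i$. The limits $\zeta_i$ satisfy the affine conditions (3.1)–(3.3), and (3.8) holds with $\kappa_i$.

We claim that for each bounded $1$-periodic function $q$ with mean $\bar q$,

$$
\kappa_{ij}\,q(j\,e\cdot x)\rightharpoonup\bar q\,\kappa_i\quad\text{in }L^2(\Omega_0). \tag{3.9}
$$

Let $Q$ be a periodic primitive of $q-\bar q$, and let $v\in C_c^\infty(\Omega_0;\mathbb R^d)$. Testing the first equation in (3.8) with $j^{-1}Q(j\,e\cdot x)\,v$ gives

$$
\int\kappa_{ij}\,\big(q(j\,e\cdot x)-\bar q\big)\,\big((\mathbb C\sigma^D)e\big)\cdot v\,dx=O(1/j).
$$

Thus every weak cluster point $m$ of $\kappa_{ij}(q(j\,e\cdot x)-\bar q)$ satisfies $m\,(\mathbb C\sigma^D)e=0$. Since $m$ vanishes outside $\mathcal A$, it is zero. This proves (3.9).

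Step (3): The signs. Let $q_i$ be the characteristic function of $\{g_i=0\}$. By (3.6) and (3.8),

$$
(\mu^0+\kappa_{ij}\,\sigma^D:\mathbb C\sigma^D)\,q_i(j\,e\cdot x)\ge0\quad\text{a.e. on }\mathcal A\cap\Omega_0 .
$$

By (3.9) and $\bar q_i>0$, we obtain $\sigma^D:\zeta_i\ge0$ there. On $\mathcal A\setminus\Omega_0$, this inequality already holds for every $\zeta_{ij}$.

Now let $\varphi\in X_+$. The function $\varphi\,g_i(j\,e\cdot x)$ belongs to $X_+$ and vanishes on $\beta_{ij}$. Hence

$$
\langle\theta^0,\varphi\,g_i(j\,e\cdot x)\rangle\ge\int\kappa_{ij}\,\varphi\,g_i(j\,e\cdot x)\,dx .
$$

Summation over $i$ removes the oscillation on the left-hand side. By (3.9), the limit is

$$
\langle\theta^0,\varphi\rangle\ge\int\tfrac12(\kappa_1+\kappa_2)\,\varphi\,dx .
$$

In view of (3.8), $\zeta=\frac12(\zeta_1+\zeta_2)$ satisfies both conditions in (3.4). □

Together with Proposition 2.3, this gives the following results for the two model problems.

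**Corollary 3.3.**

(a) *At every local minimizer of $(\mathbf P_1)$, we have $\sigma,u\in H^1_{\rm loc}$ and $\lambda\in L^2_{\rm loc}(\Omega)$. There are $\zeta\in\Sigma$ with $\sqrt\lambda\,\zeta^D\in L^2$, $w\in H$ and a distribution $\theta$ such that*

$$
\mathbb A\zeta+\lambda\zeta^D+\theta\sigma^D=\varepsilon(w),\qquad-\operatorname{div}\zeta+\rho w=u-u_d,
$$
$$
\nu(z,h)_{H^1}+(w,h)=0\quad\text{for all }h\in H^1(\Omega;\mathbb R^d),
$$
$$
\lambda\mu=0,\qquad\theta\,(1-|\sigma^D|^2)=0 .
$$

*These equations hold on all of $\Omega$, and the products with $\theta$ are defined by its extension to $X$. Moreover, (3.1b) and the sign conditions (3.4) hold, with $\Omega_0=\Omega$.*

(b) *At every local minimizer of $(\mathbf P_0)$, there is $\zeta\in\Sigma_\lambda$ with $-\operatorname{div}\zeta=u-u_d$ such that (3.1b), (3.1c), (3.3) and (3.4) hold with $w=-\nu f$ and $J_\sigma=0$.*

Part (a) is the system (3.4)–(3.6) of Herzog et al. [2012] with the back stress removed and the spring term added. Their condition $\theta\mu\ge0$ is replaced by separate signs for the two factors.

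**Remark 3.4.** We do not prove that the solution map is directionally differentiable. If $\mathcal T$ is dense in $\mathcal C$, however, Proposition 2.5 forces $\xi$ to be the minimizer of $\frac12\|\cdot\|_\lambda^2-\ell_h$ over $\mathcal C$. Since $-\zeta\in\mathcal C$, strong stationarity then gives

$$
g(\xi)\ge-(\zeta,\xi)_\lambda\ge-\ell_h(\zeta)=-c(h).
$$

In that case the system implies that the objective has a nonnegative derivative in every direction.

**Remark 3.5.** For $(\mathbf P_0)$ we do not know whether $\Omega_0=\Omega$. Outside $\Omega_0$, the adjoint material law is obtained only in the form (3.1b). For both problems, the boundary condition for $w$ on $\Gamma_D$ is likewise expressed only through (3.1b).

## 4 Plastic Zones of Optimal States in the Plane

In this section $d=2$, and we consider $(\mathbf P_0)$. Let $S(\epsilon)$ be the $\mathbb A$-orthogonal projection of $\mathbb C\epsilon$ onto $\{\tau\in\mathbb S:|\tau^D|\le1\}$. On the open set

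$$
\mathbb P=\{\epsilon\in\mathbb S:|(\mathbb C\epsilon)^D|>1\},
$$

the stress $\sigma=S(\epsilon)$ and the multiplier $\lambda>0$ are smooth functions of $\epsilon$. They are determined by $\epsilon=\mathbb A\sigma+\lambda\sigma^D$ and $|\sigma^D|=1$.

Write $M\tau=\mathbb A\tau+\lambda\tau^D$. The derivatives $\tau=S'(\epsilon)\delta$ and $\eta=\lambda'(\epsilon)\delta$ are the unique solution of

$$
\delta=M\tau+\eta\,\sigma^D,\qquad\sigma^D:\tau=0 . \tag{4.1}
$$

Hence $S'(\epsilon)$ is symmetric and positive semidefinite, with kernel $\mathbb R\sigma^D$.

A *smooth plastic zone* is a nonempty open set $D\subset\Omega$ on which $u\in C^\infty$ and $\varepsilon(u)\in\mathbb P$. By Lemma 2.2, $\sigma=S(\varepsilon(u))$ wherever $u$ is smooth. Every open set on which $u$ is smooth and $\lambda\ne0$ therefore contains such a zone.

**Theorem 4.1.** *Let $d=2$, and let $D$ be a smooth plastic zone of a local minimizer of $(\mathbf P_0)$. Then the adjoint stress satisfies $\zeta^D=0$ in $D$. In particular, $\operatorname{curl}u=\operatorname{curl}u_d$ in $D$.*

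*Proof.* We have $D\subset\Omega_0$, and $w=\nu\operatorname{div}\sigma$ is smooth in $D$. By Corollary 3.3 (b),

$$
\varepsilon(w)=M\zeta+\theta\sigma^D,\qquad\sigma^D:\zeta=0\quad\text{in }D. \tag{4.2}
$$

Thus $\zeta=S'(\varepsilon(u))\,\varepsilon(w)$ and $\theta$ are smooth in $D$.

Step (1): The second variation. For $v\in C_c^\infty(D;\mathbb R^2)$, set $u_t=u+tv$. Let $\sigma_t=S(\varepsilon(u_t))$ in $D$ and $\sigma_t=\sigma$ elsewhere, and put $f_t=-\operatorname{div}\sigma_t$.

This triple solves (1.1) for small $|t|$. To see this, split $\tau-\sigma_t$ by a cutoff $\chi\in C_c^\infty(D;[0,1])$ which equals one near $\operatorname{supp}v$. The pointwise material law handles the inner part, and (2.2) handles the outer part.

Let $(\tau,\eta)$ solve (4.1) with $\delta=\varepsilon(v)$. The second derivatives at $t=0$ satisfy

$$
M\sigma''+2\eta\,\tau^D+\lambda''\sigma^D=0,\qquad\sigma^D:\sigma''=-|\tau^D|^2 .
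$$

The second derivative of the objective is $\|v\|^2+\nu\|\operatorname{div}\tau\|^2-\int_D\varepsilon(w):\sigma''$. By (4.2) and local optimality,

$$
\|v\|^2+\nu\|\operatorname{div}\tau\|^2+\int_D\theta\,|\tau^D|^2+2\int_D\eta\,\zeta^D:\tau\ \ge\ 0 . \tag{4.3}
$$

Step (2): Oscillations across slip lines. Near any point of $D$ there are smooth orthonormal vector fields $a,b$ with

$$
\sigma^D=(a\otimes b+b\otimes a)/\sqrt2 .
$$

In a small neighborhood there are also smooth functions $s,m$ with $\nabla s=\gamma a$, $\gamma>0$, and $\partial_bm>0$. Let $\chi$ be a real test function supported there. Set

$$
g=\chi e^{\pm im},\qquad M_b=M(b\otimes b):(b\otimes b)>0,\qquad q=\partial_bg/M_b .
$$

Consider the matrix field

$$
\varepsilon(gb)+i\gamma g_1\,a\otimes a-q\,M(b\otimes b).
$$

Its $b\otimes b$ component vanishes by the choice of $q$. We choose the complex test function $g_1$ so that its $a\otimes a$ component vanishes as well. The field is then a multiple of $\sigma^D$.

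Now take

$$
v_k=\operatorname{Re}\big[e^{iks}(g\,b+k^{-1}g_1a)\big].
$$

The corresponding solution of (4.1) is

$$
\tau_k=\operatorname{Re}\big[e^{iks}\big(q\,b\otimes b+k^{-1}S'\varepsilon(g_1a)\big)\big],\qquad\eta_k=\tfrac k{\sqrt2}\operatorname{Re}\big[i\gamma g\,e^{iks}\big]+O(1).
$$

Since $(b\otimes b)\nabla s=0$, the fields $\operatorname{div}\tau_k$ are bounded. Hence the first three terms of (4.3) stay bounded as $k\to\infty$.

Moreover, $\operatorname{Re}(ig\bar q)=\pm\chi^2\partial_bm/M_b$. The Riemann–Lebesgue lemma gives

$$
\frac2k\int_D\eta_k\,\zeta^D:\tau_k\ \longrightarrow\ \pm\frac1{\sqrt2}\int_D\frac{\gamma\,\partial_bm}{M_b}\,\chi^2\;\zeta^D:(b\otimes b).
$$

By (4.3), this limit is nonnegative for both signs and every $\chi$. Therefore $\zeta^D:(b\otimes b)=0$. Since also $\zeta^D:\sigma^D=0$, the trace-free matrix $\zeta^D$ vanishes. Finally, $u_d-u=\operatorname{div}\zeta$ is a gradient. □

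With hardening, $|\eta|$ is bounded by a multiple of $|\tau|$, so these variations are not available. Without hardening, Theorem 4.1 adds a third equation for the two components of $u$. The next result shows that this system is almost never solvable, even locally.

**Theorem 4.2.** *Let $d=2$ and $u_0\in H\cap C^\infty(\Omega;\mathbb R^2)$. For Lebesgue-almost every polynomial vector field $Q$ of degree at most $15$, every local minimizer of $(\mathbf P_0)$ with target $u_d=u_0+Q$ satisfies*

$$
\operatorname{supp}\lambda\subset\operatorname{sing\,supp}u\quad\text{in }\Omega .
$$

*Proof.* We must exclude smooth plastic zones. The argument is a dimension count, as in Thom's transversality theorem. In such a zone, $\zeta=\nu\,\mathcal E[u]$ with the third-order operator

$$
\mathcal E[u]=S'(\varepsilon(u))\;\varepsilon\big(\operatorname{div}S(\varepsilon(u))\big).
$$

Let $n^\perp$ be the rotation of $\sigma^D$ by a right angle in the plane of trace-free symmetric matrices. Theorem 4.1 and Corollary 3.3 (b) give

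$$
F[u]:=n^\perp:\mathcal E[u]=0,\qquad u_d=u+\nu\operatorname{div}\mathcal E[u]. \tag{4.4}
$$

Step (1): The principal symbol of $F$ is nonzero. Let $\odot$ denote the symmetrized tensor product, and put $L(\xi)v=\big(S'(\xi\odot v)\big)\xi$. The symbol is

$$
v\mapsto\big((S'n^\perp)\xi\big)\cdot L(\xi)v .
$$

The matrix $L(\xi)$ is positive definite unless $\xi$ is parallel to $a$ or $b$, because $\ker S'=\mathbb R\,a\odot b$. Also $S'n^\perp\ne0$. Thus the symbol is a nonzero polynomial in $\xi$.

Step (2): Counting dimensions. The $19$-jets of $u$ with $\varepsilon(u)\in\mathbb P$ form an open subset of $\mathbb R^{420}$. The conditions $\partial^\alpha F[u]=0$ for $|\alpha|\le16$ are $153$ equations on this set.

Their differential is block triangular with respect to the order of differentiation. Each diagonal block is surjective, because its transpose is multiplication by the nonzero symbol. Hence the equations define a manifold $\mathcal M$ of dimension $267$.

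By (4.4), the $15$-jet of $u_d$ at $x$ is a smooth function of the $19$-jet of $u$ at $x$. The polynomial $Q$ is determined by its $15$-jet at any one point. So every $Q$ which admits a smooth plastic zone lies in the image of a smooth map on $\Omega\times\mathcal M$. This manifold has dimension $269$, whereas the space of polynomial fields has dimension $272$. The image is a null set. □

**Remark 4.3.** Theorem 4.2 is not vacuous. Global minimizers exist by Proposition A.1, and they are plastic for suitable targets.

Indeed, let $0\ne v\in C_c^\infty(\Omega;\mathbb R^2)$ be divergence-free, and let $u_d=Rv+Q$ with $\|Q\|\le1$. Take the state for $\rho=1$ and $z=Rv$. Testing (1.1) with $\tau=0$ gives $(f,u)\ge0$, so

$$
\|u-Rv\|^2=\|f\|^2\le(f,Rv)=R\,(\sigma^D,\varepsilon(v))\le CR .
$$

The optimal value is thus $O(R)$. On the other hand, any state with $\lambda=0$ satisfies

$$
|(u,\operatorname{div}\mathbb C\varepsilon(v))|=|(\sigma^D,\varepsilon(v))|\le C .
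$$

This gives $\|u-Rv\|\ge cR-C$, so its cost grows like $R^2$. For large $R$ and almost every such $Q$, all global minimizers therefore have nonzero plastic strain but no smooth plastic zone.

## A Existence of Optimal Loads

Problem $(\mathbf P_1)$ has a global minimizer by Lemma 2.1 and Rellich's theorem. For $(\mathbf P_0)$, the product $f\cdot u$ may concentrate along minimizing sequences. We use the following facts in dimension two.

- Extension by zero is bounded from $BD(\Omega)$ to $BD(\mathbb R^2)$. The space $BD(\Omega)$ embeds compactly in $L^q$ for $q<2$ [Temam, 1985; Babadjian, 2015].
- For compactly supported $v\in BD(\mathbb R^2)$ and any $x_0$, one has $\|v\|_{L^2}+\int|v|/|x-x_0|\,dx\le C|\varepsilon(v)|(\mathbb R^2)$ [Temam, 1985; Bousquet and Van Schaftingen, 2014].
- On a Lipschitz domain, $\|\pi-\bar\pi\|_{L^q}\le C\|\nabla\pi\|_{W^{-1,q}}$ for $1<q<\infty$, where $\bar\pi$ is the mean of $\pi$ [Nečas, 1966].

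**Proposition A.1.** *Problem $(\mathbf P_0)$ has a global minimizer for all $u_d$ in a dense $G_\delta$ subset of $H$. If $d=2$, it has one for every $u_d\in H$.*

*Proof.* Along a minimizing sequence, $u_k$ and $f_k$ are bounded in $H$. By (2.3),

$$
(\mathbb A\sigma_k,\sigma_k)+\lambda_k(\Omega)\le(f_k,u_k).
$$

Hence $\sigma_k$ is bounded in $\Sigma$, and $u_k$ is bounded in $BD(\Omega)$. Pass to weak limits $\sigma\in\mathcal K$, $u$ and $f=-\operatorname{div}\sigma$, and define $P$ from $(\sigma,u)$. It suffices to show that $P(\tau-\sigma)\le0$ for $\tau\in\mathcal K$.

Step (1): Generic targets. Consider

$$
u_d\mapsto\sup\big\{(u,u_d)-\tfrac12\|u\|^2-\tfrac\nu2\|f\|^2\big\},
$$

where the supremum runs over the feasible set. This function is convex and continuous, so it is Fréchet differentiable on a dense $G_\delta$ set [Asplund, 1968]. At such a point, the $u_k$ are $\delta_k$-subgradients with $\delta_k\to0$, and hence converge strongly. We can then pass to the limit in (1.1).

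Step (2): Concentration for $d=2$. The pressure $\pi=\frac12\operatorname{trace}\tau$ of a field $\tau$ satisfies $\nabla\pi=\operatorname{div}\tau-\operatorname{div}\tau^D$. Thus $\sigma_k$ is bounded in $L^4$, while $u_k\to u$ in $L^{4/3}$.

By the Sobolev inequality above and the concentration-compactness lemma [P.-L. Lions, 1985], any weak-$*$ limit of $|u_k-u|^2$ on $\overline\Omega$ is purely atomic. For a subsequence,

$$
f_k\cdot u_k\overset{*}{\rightharpoonup}f\cdot u+\sum_jc_j\delta_{x_j},\qquad\sum_j|c_j|<\infty .
$$

Passing to the limit in (2.2) yields

$$
P(\chi(\tau-\sigma))\le\sum_j|c_j|\,\chi(x_j)\quad\text{for all Lipschitz }\chi\text{ with }0\le\chi\le1. \tag{A.1}
$$

Step (3): Removal of points. Let $\xi=\tau-\sigma$, with pressure $\pi$, and fix $x_j$. Let $Q_r$ be the intersection of $\Omega$ with a box of size $r$ around $x_j$, adapted to a Lipschitz chart if $x_j\in\partial\Omega$. The rescaled Nečas inequality gives

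$$
\|\pi-\bar\pi_r\|_{L^2(Q_r)}\le Cr ,
$$

where $\bar\pi_r$ is the mean over $Q_r$. Comparing dyadic scales gives $|\bar\pi_r|\le C|\log r|$.

Let $\chi_r$ be a cutoff which equals one on $Q_{r/2}$, vanishes on $\Omega\setminus Q_r$, and satisfies $|\nabla\chi_r|\le C/r$. Then

$$
\Big|\int u\cdot\xi\nabla\chi_r\Big|\le C\|u\|_{L^2(Q_r)}+C|\log r|\int_{Q_r\setminus Q_{r/2}}\frac{|u|}{|x-x_j|}\,dx .
$$

The last integrals are summable over dyadic $r$, so the right-hand side tends to zero along a sequence of radii. Along this sequence, $P(\chi_r\xi)\to0$.

Insert into (A.1) the function $\chi$ equal to one minus the sum of such cutoffs around $x_1,\dots,x_N$. In the limit we get $P(\xi)\le\sum_{j>N}|c_j|$. Letting $N\to\infty$ completes the proof. □
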